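# Influence Maximization with Arbitrary Threshold Functions on Noisy Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seeds that activate as much of a network as possible. Its standard guarantees rest on submodularity, and Li, Chen, Sun and Zhang showed that arbitrarily small violations destroy them. We show that on planar networks, and more generally on $K_{3,t}$-minor-free networks, a little noise can take the place of submodularity. Let the threshold functions be arbitrary monotone functions bounded by $1-\delta$, for a constant $\delta>0$. We prove that, with high probability, the cascade of every set of $k$ seeds is covered by the separate cascades of $O(k\log n)$ seed sets of *constant size*. If the realized thresholds are known, this gives a polynomial-time $O(\log n)$-approximation for influence maximization and an $O(\log^2 n)$-approximation for seed minimization. If they are hidden, and seeds may be chosen adaptively from observed cascades, we obtain an $O(\log^3 n)$-approximation, even against an optimum that knows the thresholds. This last result needs $k\ge C\log^2 n$, and holds for all but an arbitrarily small fixed fraction of the values of a global factor scaling the threshold functions. Without the noise, or without the restriction on the graph, influence maximization is hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$.

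## 1 Introduction

Kempe, Kleinberg and Tardos [1] formulated influence maximization as the choice of $k$ seeds with the largest expected cascade. In the general threshold model, submodular threshold functions give a submodular influence spread [2], and the greedy algorithm then approaches the ratio $1-1/e$.

Outside this class the known results are largely negative. With fixed thresholds, influence maximization is hard to approximate within $n^{1-\gamma}$ [1], and seed minimization within $2^{\log^{1-\gamma}n}$ [3]. Li, Chen, Sun and Zhang [4] proved polynomial hardness even when every threshold function is within a factor $1-\varepsilon$ of a submodular one. Their algorithms degrade quickly with the number of non-submodular nodes, and they proposed arbitrary threshold functions as a direction for future work.

The hardness in [4] comes from a probabilistic-AND gate, a binary tree whose leaves all read the same two inputs. Its nodes respond with certainty when both in-neighbors are active. It also contains a large $K_{3,t}$ minor, with the two inputs and the interior of the tree on one side and the leaves on the other. We ask what remains of the hardness when neither feature is available. That is, we consider networks with no $K_{3,t}$ minor, such as planar and bounded-genus networks, in which every node has a chance $\delta$ of ignoring its neighbors.

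Our main result is that in these networks seeds need to cooperate only in groups of constant size, whatever the threshold functions are. With high probability, every cascade from $k$ seeds is contained in the union of $O(k\log(en/k))$ cascades, each started by $O(1)$ seeds (Theorem 3). There is no restriction on degrees, on the length of the cascade, or on the number of non-submodular nodes. We derive the following for fixed $t$ and $\delta$.

- **Known thresholds.** With high probability, a greedy algorithm approximates influence maximization within $O(\log(en/k))$ and seed minimization within $O(\log^2 n)$ (Theorem 6). In particular, this applies to any planar fixed-threshold instance after each node is made immune with probability $\delta$.
- **Hidden thresholds.** Given $k\ge C\varepsilon^{-1}\log n$ seeds, an adaptive policy achieves an $\Omega(\varepsilon/\log n)$ fraction of the optimum for the functions $(1-\varepsilon)f_v$ (Theorem 8). For most values of a global scaling factor, and $k\ge C\log^2 n$, it achieves an $\Omega(1/\log^3 n)$ fraction of the true optimum (Corollary 9).
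- **Both assumptions are needed.** Dropping either the noise or the excluded minor restores $n^{1-\gamma}$-hardness for influence maximization (Theorem 1).

The running times are polynomial, but their exponents depend on $t$ and $\delta$ and are very large. We obtain no guarantee for non-adaptive seeding with hidden random thresholds.

**Related Work.** Schoenebeck and Tao [5] asked whether assumptions on the topology can circumvent non-submodular hardness. They showed that hierarchical blockmodels do not, although a one-way variant is tractable. Ben-Zwi et al. [6] solved target set selection on graphs of bounded treewidth. For planar graphs, the best approximation we know of is the $O(\sqrt n)$ ratio of Ehard and Rautenbach [7]. Their bound is worst-case, while our polylogarithmic bound holds after a random perturbation.

Several results suggest that planarity limits monotone systems. Planar monotone circuits cannot cross wires [8]. Noisy attractive nearest-neighbor systems on the line forget their initial state [9]. Sparse immune sites obstruct bootstrap percolation on the square lattice [10]. We know of no earlier decomposition like Theorem 3.

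Our policy for hidden thresholds follows the idea of online tampering with product distributions [11, 12]. Etesami et al. [12] force an event of probability $p$ with roughly $\sqrt{n\log(1/p)}$ changes. For monotone events, with a slack of $1-\varepsilon$, we use Doob's $h$-transform and Russo's formula [13] to manage with $\varepsilon^{-1}\ln(1/p)$ changes. The averaging in Corollary 9 is in the spirit of Young's loose competitiveness [14].

## 2 Preliminaries

**Definition 1** (General Threshold Model [1]). *A network $f$ consists of a directed graph $G=(V,E)$ with $n\ge2$ nodes and monotone functions $f_v:2^{N^{in}(v)}\to[0,1]$ with $f_v(\emptyset)=0$. We write $f_v(B)$ for $f_v(B\cap N^{in}(v))$. A* world *is a choice of independent uniform thresholds $\theta_v\in(0,1]$. Seeds are active, and any other node $v$ becomes active once the active set $B$ satisfies $f_v(B)\ge\theta_v$. The final active set from seeds $S$ is $\mathrm{cl}(S)$.*

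The ordinary and the *clairvoyant* optimum are
$$\mathrm{OPT}_k(f)=\max_{|S|\le k}\mathbb E\,|\mathrm{cl}(S)|,\qquad \mathrm{OPT}^*_k(f)=\mathbb E\max_{|S|\le k}|\mathrm{cl}(S)|.$$
The second bounds the value of every adaptive policy with $k$ seeds. For $\lambda\le1$, the network $\lambda f$ has functions $\lambda f_v$. It behaves like $f$ with each node independently *disabled* with probability $1-\lambda$, where a disabled node can become active only as a seed. Evaluating some $f_v$, an arithmetic operation and a uniform draw each cost unit time.

**Definition 2** ($\delta$-Noisy Network). *A network is $\delta$-noisy if $f_v\le1-\delta$ for all $v$.*

Adjacency, connectivity and minors refer to the underlying undirected graph. Planar graphs have no $K_{3,3}$ minor, and graphs on any fixed surface have no $K_{3,t}$ minor for some $t$. By Mader's theorem [15], there is an integer $d=d(t)\ge1$ such that every simple $K_{3,t}$-minor-free graph on $p$ nodes has at most $dp$ edges. Put $D=d+4^d$. The following consequences are standard.

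**Fact 1.** *Let $\mathcal A$ and $\mathcal B$ be collections of connected node sets in a $K_{3,t}$-minor-free graph, with all the sets pairwise disjoint. Let $I$ be the number of adjacent pairs in $\mathcal A\times\mathcal B$.*

*(a) $I\le d(|\mathcal A|+|\mathcal B|)$.*

*(b) If each member of $\mathcal A$ is adjacent to at least $2d$ members of $\mathcal B$, then $I\le2d|\mathcal B|$.*

*(c) The members of $\mathcal A$ have at most $D|\mathcal B|$ distinct nonempty neighborhoods in $\mathcal B$.*

*Proof.* Contracting the sets gives (a). For (b), use $d|\mathcal A|\le I/2$ in (a). For (c), go through $\mathcal A$, and whenever a member has two neighbors in $\mathcal B$ that are not yet joined, use it to join them. This builds a minor $H$ on $\mathcal B$, so at most $d|\mathcal B|$ members are used. The neighborhood of each unused member is a clique of $H$. As $H$ is $2d$-degenerate, it has at most $4^d|\mathcal B|$ nonempty cliques. $\square$

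## 3 Inapproximability without Noise or Planarity

We first show that neither assumption suffices alone.

**Theorem 1.** *Fix $\gamma,\delta\in(0,1)$.*

*(a) It is NP-hard to approximate influence maximization within $n^{1-\gamma}$ on planar networks with $\{0,1\}$-valued threshold functions.*

*(b) On $\delta$-noisy networks with unrestricted graphs, no polynomial-time algorithm that is given the world approximates $\max_{|S|\le k}|\mathrm{cl}(S)|$ within $n^{1-\gamma}$ with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix A. The planar instance sends a signal along a strip of AND nodes that is too wide for $k$ seeds to start. However, one immune node would stop that signal. The next section shows that some fragility of this kind is unavoidable.

## 4 Covering Cascades by Small Groups

In this section $f$ is $\delta$-noisy and $G$ has no $K_{3,t}$ minor. We generate a world in two stages. First draw $\theta'_v$ uniformly from $(0,1-\delta]$, and say that $B$ *triggers* $v$ if $f_v(B)\ge\theta'_v$. Then make each node *immune* independently with probability $\delta$. A non-seed becomes active exactly when it is triggered and not immune. We fix all the $\theta'_v$, so that only immunity is random.

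The main idea is to grow the cascade as a collection of connected cells, each generated by a few seeds. Cells cooperate at *contacts*, which are nodes triggered by several cells together. Many contacts between the same two connected sets, all facing the same unexplored region, would form a $K_{3,t}$ minor. So a typical cell has few contacts that matter, and with constant probability they are all immune.

### 4.1 The Exploration

Set
$$r=2td(2d+1),\qquad \rho=\lceil16r\delta^{-r}\rceil,\qquad h=64td^3(\rho+1)(r+1).$$

Fix a set $S$ of $k\ge1$ seeds. The following procedure is used only in the analysis. It maintains an *open set* $Z$ and disjoint *cells* outside $Z$. Each cell is *live* or *retired*, some of its nodes are *lit*, and it has a *key*, which is a subset of its nodes. To *start a cell at $v$* is to create the live cell $\{v\}$ with key $\{v\}$ and with $v$ lit, whether or not $v$ is immune.

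In round $0$, start a cell at each seed and put $Z=Z_0=V\setminus S$. While there is a live cell, perform the next round $\tau=1,2,\dots$ as follows.

1. **Grow.** While the lit nodes of a single live cell $X$ trigger some $v\in Z$, move $v$ from $Z$ to $X$. Inspect its immunity, and light it if it is not immune.
2. **Find contacts.** Remove from $Z$ the nodes triggered by the set of all lit nodes. These are the *contacts* of the round. Assign each to a live cell in which it has a lit neighbor.
3. **Discard pockets.** Call each cell, and each contact of this round, an *object*. Remove from $Z$ every component of $G[Z]$ adjacent to at most $h$ objects, and call it a *pocket*. Let $Z_\tau$ be what remains. A contact with no neighbor in $Z_\tau$ is *buried* and takes no further part. Let $E_X$ be the set of unburied contacts assigned to $X$.
4. **Decide.** For each cell $X$ that was live in this round, do the following.
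   - If $|E_X|>r$, then $X$ *overflows*. Retire it and start a cell at each node of $E_X$.
   - Otherwise *test* $X$ by inspecting the immunity of $E_X$. The test *passes* if all these nodes are immune, which includes the case $E_X=\emptyset$. Then add them to $X$ unlit and retire $X$.
   - If the test fails and is the $\rho$-th test of $X$, then $X$ *times out*. Retire it and start a cell at each node of $E_X$.
   - If an earlier test fails, add $E_X$ to $X$ and to its key, and light all of $E_X$.

Cells started from $E_X$ are the *children* of $X$.

Every contact $v$ has a lit neighbor in a live cell, so step 2 is well defined. Indeed, the lit nodes of retired cells were already lit in step 2 of the previous round, and did not trigger $v$ then. Moreover, $v$ has a lit neighbor in a second cell, since otherwise step 1 would have absorbed it.

By induction on the steps, the following properties hold.

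- **(P1)** Each cell is connected. Its key $T$ has at most $1+r\rho$ nodes, and its lit nodes lie in $\mathrm{cl}(T)$. Its unlit nodes are immune non-seeds, so they lie outside $\mathrm{cl}(S)$.
- **(P2)** At the end of round $\tau$, every node outside $Z_\tau$ with a neighbor in $Z_\tau$ belongs to a cell.

Each cell is live for at most $\rho$ rounds, so the procedure stops. Let $j$ be the total number of cells.

**Lemma 2.** *Let $c=h(1+2dD)(1+r\rho)$. Then $\mathrm{cl}(S)$ is covered by at most $2(D+1)j$ sets $\mathrm{cl}(T)$ with $|T|\le c$.*

*Proof.* At the end, $V$ is partitioned into cells, buried contacts, pockets and the final open set $Z$.

First, $Z$ does not meet $\mathrm{cl}(S)$. By (P1) and (P2), the first node of $Z$ to become active would be triggered by lit nodes. No node is lit after step 2 of the last round, so that step would have removed it.

Next we organize the cells and buried contacts into at most $2j$ disjoint connected *blocks*. Each block $Y$ will have a key $T$ with $Y\cap\mathrm{cl}(S)\subseteq\mathrm{cl}(T)$.

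By Fact 1(b), at most $j$ buried contacts are adjacent to $2d$ or more cells. Make each of them a block, with itself as key. For any other buried contact $v$, let its *type* be the set of cells adjacent to it. If $v\in\mathrm{cl}(S)$, then $v$ is not immune, so it lies in the closure of the union of the keys in its type.

By Fact 1(c), any $s$ distinct types together contain at least $s/D$ cells. By Hall's theorem, we can assign each type to one of its cells so that no cell receives more than $D$ types. Turn each cell into a block by adding the contacts whose types it received, and add to its key the original keys of all cells in those types. Every block now has a key of size at most $c/h$.

Finally, consider a pocket $K$. By (P2), its outside neighbors lie in at most $h$ objects of its round, and each object is contained in one block. Let $T$ be the union of the keys of the blocks adjacent to $K$. Every outside neighbor of $K$ that is in $\mathrm{cl}(S)$ is also in $\mathrm{cl}(T)$, and $K$ contains no seed. Induction on the order of activation gives $K\cap\mathrm{cl}(S)\subseteq\mathrm{cl}(T)$. By Fact 1(c), the pockets give at most $2Dj$ distinct nonempty sets $T$. Together with the keys of the blocks, they form the required cover. $\square$

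### 4.2 The Covering Theorem

Call a set of at most $c$ nodes a *group*. Say that $N$ groups *cover* $S$ if $\mathrm{cl}(S)$ is contained in the union of their closures.

**Theorem 3.** *For every $t$ and $\delta\in(0,1)$ there are constants $c$ and $C$ such that the following holds in every $\delta$-noisy network with no $K_{3,t}$ minor.*

*(a) A fixed set of $k$ seeds is covered by at most $C(k+\ln n)$ groups, with probability at least $1-n^{-2}$.*

*(b) With probability at least $1-n^{-2}$, simultaneously for all $1\le k\le n$, every set of $k$ seeds is covered by at most $Ck\ln(en/k)$ groups.*

By Lemma 2 it suffices to bound $j$. Overflows are controlled by the following deterministic statement, which is proved in Appendix B.

**Lemma 4.** *The cells that overflow have at most $32td^3k+j/4$ children in total.*

Timeouts are controlled by the noise.

**Lemma 5.** *Let $C_0=4(1+32td^3)$. For every $J\ge C_0k$ we have $\Pr[j\ge J]\le2e^{-3J}$.*

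*Proof.* A cell that times out has at most $r$ children. If $u$ cells time out, Lemma 4 gives
$$j\le k+32td^3k+j/4+ru.$$
Suppose that $j=i\ge C_0k$. Then $u\ge i/(2r)$, so at least $\rho i/(2r)$ tests were made. At most $i$ tests passed, because a pass retires a cell.

Each test inspects at most $r$ nodes, none of them inspected before. It therefore passes with conditional probability at least $\delta^r$, given the past. Hence $\Pr[j=i]$ is at most the probability that a binomial variable with $\lceil\rho i/(2r)\rceil$ trials and success probability $\delta^r$ is at most $i$. Its mean is at least $8i$, so the Chernoff bound gives
$$\Pr[j=i]\le e^{-(7/8)^2\cdot4i}\le e^{-3i}.$$
Summing over $i\ge J$ completes the proof. $\square$

*Proof of Theorem 3.* For (a), apply Lemmas 2 and 5 with $J=C_0k+\ln n$. For (b), take $J=C_0k+k\ln(en/k)+\ln n$, which is $O(k\ln(en/k))$. There are at most $(en/k)^k$ sets of size $k$, so the probability that one of them has $j\ge J$ is at most $n^{-3}$. Now sum over $k$. $\square$

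## 5 Approximation Algorithms

Throughout this section $G$ has no $K_{3,t}$ minor. Implicit constants and the exponents of polynomials may depend on $t$ and $\delta$.

### 5.1 Approximation Algorithm with Known Thresholds

Suppose that the algorithm is given the world. Theorem 3 turns the problem into maximum coverage over the $O(n^c)$ groups.

---

**Algorithm 1 Group-Greedy**

---

**Input:** a network, a world, and a budget $k$
**Output:** a seed set

1. If $k<c$, return an optimal set, found by enumeration.
2. Set $S=U=\emptyset$.
3. Repeat $\lfloor k/c\rfloor$ times: choose a group $T$ maximizing $|\mathrm{cl}(T)\setminus U|$, add $T$ to $S$, and add $\mathrm{cl}(T)$ to $U$.
4. Return $S$.

---

**Theorem 6.** *In a $\delta$-noisy network with no $K_{3,t}$ minor, the following statements hold with probability at least $1-n^{-2}$ over the world, which is given to the algorithm.*

*(a) For every $k\le n$, Group-Greedy runs in polynomial time and activates an $\Omega(1/\log(en/k))$ fraction of $\max_{|S|\le k}|\mathrm{cl}(S)|$.*

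*(b) For every $q\le n$, repeating the greedy step until $|U|\ge q$ uses at most $O(\log^2n)$ times the minimum number of seeds needed to activate $q$ nodes.*

*Proof.* Assume the event of Theorem 3(b). Suppose that some $k$ seeds activate at least $q$ nodes, and put $N=Ck\ln(en/k)$. Those nodes lie in the closures of at most $N$ groups. So each greedy step adds at least $(q-|U|)/N$ nodes to $U$, and after $m$ steps
$$q-|U|\le qe^{-m/N}.$$
By monotonicity, $U\subseteq\mathrm{cl}(S)$. For (a), use $m=\lfloor k/c\rfloor\ge k/(2c)$ and $1-e^{-x}\ge x/(1+x)$. For (b), the deficit is below $1$ as soon as $m>N\ln n$. $\square$

Taking $f_v=(1-\delta)\varphi_v$, with $\varphi_v$ any monotone Boolean rule, gives the statement about perturbed fixed-threshold instances in the introduction.

### 5.2 Approximation Algorithm with Hidden Thresholds

An *adaptive policy* knows $f$ but not the world. It seeds a node, observes which nodes become active at each step until the cascade stops, and then chooses again.

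We may assume that $\theta_v$ is revealed when $v$ is activated by its neighbors. Indeed, given the observations, $\theta_v$ is uniform on a known interval and independent of the other thresholds, and it has no further effect. So the policy can draw a substitute from that interval.

The next lemma holds on every graph. It shows that an outcome which is merely not too rare in $(1-\varepsilon)f$ can be forced in $f$ with few extra seeds.

**Lemma 7.** *Let $0<\varepsilon<1$, and suppose that $|\mathrm{cl}(T)|\ge q$ has probability $p>0$ in the network $(1-\varepsilon)f$. Then a randomized adaptive policy on $f$ activates at least $q$ nodes almost surely. It seeds $T$ and, in expectation, at most $\varepsilon^{-1}\ln(1/p)$ further nodes. Its expected running time is $\mathrm{poly}(n)/p$.*

*Proof.* Choose $\lambda$ with $\ln\lambda$ uniform on $[\ln(1-\varepsilon),0)$. Using private coins, mark each node as disabled with probability $1-\lambda$. Put $\vartheta_v=\infty$ for marked nodes and $\vartheta_v=\theta_v$ for the others. Let $\mathcal E$ be the event that $T$ activates at least $q$ nodes under the thresholds $\vartheta$. Given $\lambda$, its probability is $P(\lambda)\ge p$.

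*A decision tree.* Start with $B=T$ and $a_v=0$ for all $v$. While some $v\notin B$ has $f_v(B)>a_v$, take the first such $v$ and ask whether $\vartheta_v\le f_v(B)$. If so, add $v$ to $B$. If not, set $a_v=f_v(B)$. This tree has depth at most $n^2$, and at a leaf $\mathcal E$ holds exactly when $|B|\ge q$.

For a state $u$ of the tree, let $\mu(u)$ be the probability of reaching it, and let $\alpha$ be the conditional probability of the answer yes. Let $g$, $g_1$ and $g_0$ be the conditional probabilities of $\mathcal E$ at $u$, after yes, and after no. Then $g=\alpha g_1+(1-\alpha)g_0$, and $g_0\le g_1$ by monotonicity.

*The policy.* Seed $T$ and follow the tree, with one change. When the true answer is no, then with probability $1-g_0/g$ seed $v$ and follow the yes branch instead.

All nodes of $B$ are truly active, and all seeded nodes are in $B$. So the policy can answer each question: the answer is no if $v$ is inactive, and otherwise $\theta_v$ is known. Given the path followed so far, the $\vartheta_v$ with $v\notin B$ are independent and conditioned only on $\vartheta_v>a_v$. Hence the true answer is yes with probability $\alpha$.

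The policy therefore takes the no branch with probability $(1-\alpha)g_0/g$ and the yes branch with probability $\alpha g_1/g$. It reaches $u$ with probability $\mu(u)g/P(\lambda)$. In particular, it ends at a leaf with $|B|\ge q$.

*The number of seeds.* At $u$ the policy seeds with probability
$$(1-\alpha)(1-g_0/g)\le\alpha(g_1-g_0)/g.$$
Call $v$ *pivotal* if $\mathcal E$ holds but would fail were $v$ disabled. In the unmodified tree, the law of the other thresholds does not depend on the answer at $u$. So, given yes, the probability that $\mathcal E$ holds with $v$ disabled is at most $g_0$, and $v$ is pivotal with probability at least $g_1-g_0$.

Each node receives at most one yes. Thus the expected number of extra seeds, given $\lambda$, is at most
$$\frac1{P(\lambda)}\sum_u\mu(u)\,\alpha\,(g_1-g_0)\le\frac{\mathbb E[\text{number of pivotal nodes}]}{P(\lambda)}=\frac{\lambda P'(\lambda)}{P(\lambda)},$$
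where the equality is Russo's formula. The right side is $\mathrm d\ln P/\mathrm d\ln\lambda$, so its average over $\lambda$ is
$$\frac{\ln P(1)-\ln P(1-\varepsilon)}{-\ln(1-\varepsilon)}\le\frac{\ln(1/p)}{\varepsilon}.$$

*The running time.* A coin of bias $g_0/g$ can be sampled exactly. Draw threshold vectors from the product law at $u$ until one satisfies $\mathcal E$. If that vector answers yes at $u$, redraw its $v$-coordinate conditioned on no. Applied to an unconditioned draw at $u$, this operation only raises a threshold and produces the law after no. So $\mathcal E$ survives it with probability $g_0/g$.

Sampling the coin takes $1/g$ draws in expectation. The expected total is at most $\sum_u\mu(u)/P(\lambda)\le n^2/p$, where the sum is over the internal states. $\square$

We now run the greedy algorithm on imagined worlds, and use Lemma 7 to realize its gains. Suppose a cascade has stopped with active set $A$. The thresholds outside $A$ are then independent and uniform on $(f_v(A),1]$. So the remaining process is the *residual network* on $V\setminus A$ with functions
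$$f^A_v(B)=\frac{f_v(A\cup B)-f_v(A)}{1-f_v(A)}.$$
Let $M=(n+1)^{c+1}$ and $\kappa=c+\lceil2\varepsilon^{-1}\ln(2Mn)\rceil$.

---

**Algorithm 2 Sample-and-Steer**

---

**Input:** a network $f$, a slack $\varepsilon$, and a budget $k$

Repeat $\lfloor k/\kappa\rfloor$ times, stopping if all nodes are active:

1. Let $A$ be the active set. Privately sample a world of $(1-\varepsilon)f^A$.
2. Find a group $T$ with the largest cascade in that world, and let $q$ be the size of this cascade.
3. Run the policy of Lemma 7 for $(T,q)$ on $f^A$. Abandon it if it asks for more than $\kappa$ seeds in total.

---

**Theorem 8.** *Let $f$ have no $K_{3,t}$ minor, and let $(1-\varepsilon)f$ be $\delta$-noisy, as is always the case when $\delta=\varepsilon$. If $k\ge\kappa=O(\varepsilon^{-1}\log n)$, then Sample-and-Steer uses at most $k$ seeds and runs in expected polynomial time. Its expected spread is at least*
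$$\Omega\!\left(\frac{\varepsilon}{\log n}\right)\mathrm{OPT}_k\big((1-\varepsilon)f\big)\qquad\text{and at least}\qquad\Omega\!\left(\frac{\varepsilon}{\log^2n}\right)\mathrm{OPT}^*_k\big((1-\varepsilon)f\big).$$

*Proof.* Condition on the history before an iteration. Let $\pi(T,q)$ be the probability that step 2 chooses $(T,q)$. There are at most $M$ such pairs, and the probability $p$ in Lemma 7 is at least $\pi(T,q)$. So the iteration takes expected time at most $M\cdot\mathrm{poly}(n)$.

Pairs with $\pi<1/(2Mn)$ contribute at most $1/2$ to $\mathbb E q$, and $q\ge1$. For every other pair, Markov's inequality shows that step 3 finishes with probability at least $1/2$. So the expected gain of the iteration is at least $\mathbb Eq/4$.

For the comparison, form a world of $(1-\varepsilon)f$ from the true world by disabling each node with probability $\varepsilon$, independently of the policy. Write $\mathrm{cl}^-$ for its closure. Let $S$ be either a fixed optimal set for $(1-\varepsilon)f$ or the best $k$-set in this world, and let $O=\mathbb E|\mathrm{cl}^-(S)|$.

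By Theorem 3, with probability at least $1-n^{-2}$, the set $S$ is covered by $N$ groups. In the first case $N=O(k)$, since $k\ge\ln n$. In the second case $N=O(k\log n)$. On this event,
$$|\mathrm{cl}^-(S)|\le|A|+N\max_{|T|\le c}|\mathrm{cl}^-(A\cup T)\setminus A|.$$
Given the history, the maximum has the same distribution as $q$, where we put $q=0$ if $A=V$. Taking expectations, the active sets $A_i$ after successive iterations satisfy
$$\mathbb E|A_{i+1}|-\mathbb E|A_i|\ge\frac{O-1/n-\mathbb E|A_i|}{4N}.$$
After $m=\lfloor k/\kappa\rfloor\ge k/(2\kappa)$ iterations we get $\mathbb E|A_m|\ge(1-e^{-m/(4N)})(O-1/n)$. Both bounds follow. $\square$

The slack $1-\varepsilon$ matters only where the optimum is very sensitive to the overall strength of influence. This can happen for only a small set of strengths.

**Corollary 9.** *Fix $t$ and $\gamma\in(0,1)$. There is a constant $C$ such that the following holds for every network $f$ with no $K_{3,t}$ minor and every $k\ge C\log^2n$. For all $\lambda\in(0,1]$ outside a set of measure at most $\gamma$, Sample-and-Steer on $\lambda f$, with $\varepsilon=\gamma/(2\ln n)$ and $\delta=\gamma/2$, has expected spread $\Omega(1/\log^3n)\cdot\mathrm{OPT}^*_k(\lambda f)$.*

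*Proof.* The function $\Phi(\lambda)=\ln\mathrm{OPT}^*_k(\lambda f)$ is nondecreasing, with values in $[0,\ln n]$. Hence
$$\int_0^1\big(\Phi(\lambda)-\Phi((1-\varepsilon)\lambda)\big)\,\mathrm d\lambda\le\int_{1-\varepsilon}^1\Phi(\lambda)\,\mathrm d\lambda\le\gamma/2.$$
So the integrand on the left exceeds $1$ on a set of measure at most $\gamma/2$. Exclude this set and the interval $(1-\gamma/2,1]$. For the remaining $\lambda$, the network $\lambda f$ is $\delta$-noisy, and
$$\mathrm{OPT}^*_k((1-\varepsilon)\lambda f)\ge\mathrm{OPT}^*_k(\lambda f)/e.$$
Now apply Theorem 8. $\square$

## 6 Conclusion and Future Work

On general graphs, a tiny violation of submodularity can be amplified into polynomial hardness. On noisy networks with no $K_{3,t}$ minor, arbitrary violations can be absorbed by groups of constant size. This gives a logarithmic approximation for influence maximization with known thresholds. With hidden thresholds it gives a polylogarithmic adaptive approximation, for polylogarithmic or larger budgets and most strengths of influence.

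Three questions remain. The first is whether a non-adaptive algorithm can achieve a polylogarithmic ratio with hidden thresholds; the obstacle is that our groups depend on the world. The second is whether Theorem 3 extends to every excluded minor. The third is whether good groups can be found without enumeration, since our value of $c$ is far too large for practical use.

## Supplementary Material

## A Proof of Theorem 1

**(a)** Deciding whether a connected plane graph $H$ has a vertex cover of size $k$ is NP-hard [16]. Root a spanning tree of the dual graph at the outer face. Each bounded face then has an *exit edge*, which it shares with its parent. Give every edge a *front* side. For an exit edge this is the side facing the parent face, and for other edges it is arbitrary.

Working from the leaves of the dual tree, subdivide each edge into a *row* of nodes. Every row has $k+1$ *free* nodes. The row of the exit edge of a face has one further node for each node in the rows that front on this face. Match these two sets by non-crossing arcs inside the face, directed towards the exit row. The tail of an arc is the *supporter* of its head.

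Let $W$ be the number of nodes in rows fronting on the outer face. It equals $(k+1)|E(H)|$. In the same way, let these nodes support the first layer of a strip with nodes $(s,i)$, for $1\le s\le\Lambda$ and $1\le i\le W$. The rules are as follows.

- A vertex of $H$ is active only if it is seeded.
- A row node needs its supporter, if it has one, and at least one of its two neighbors along the subdivided edge.
- A node in the first layer needs its supporter.
- A later node $(s,i)$ needs $(s-1,i)$, and also $(s-1,i+(-1)^s)$ if that node exists.

This network is planar. If we seed a vertex cover, induction along the dual tree shows that all rows become active. Then all $\Lambda W$ strip nodes become active too.

Now suppose that $H$ has no vertex cover of size $k$, and take any $k$ seeds. Some subdivided edge contains no seed, even at its endpoints, so its row stays inactive. Start at its free nodes, and follow the arcs and then the columns of the strip. This gives $k+1$ disjoint paths on which each node needs its predecessor. One path has no seed, so every layer has an inactive node.

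In layers without seeds, inactivity spreads by one column, alternately to the left and to the right. So $2W$ consecutive seedless layers that follow another layer end in a completely inactive one. Hence at most $2W(k+1)$ layers contain an active node.

The spread is therefore bounded by a polynomial in $|H|$ that does not depend on $\Lambda$. Taking $\Lambda$ to be a sufficiently large polynomial gives a gap larger than $n^{1-\gamma}$.

**(b)** This is a variant of the reduction in [1]. Given a graph $H$ with at least one edge, create a node with no in-neighbors for each vertex. Add $R$ further nodes, each having all these nodes as in-neighbors. Their function is $1-\delta$ on vertex covers of $H$ and $0$ elsewhere.

If there is no cover of size $k$, then $k$ seeds activate only themselves, in every world. If there is one, it activates at least $(1-\delta)R/2$ nodes with probability $1-e^{-\Omega(R)}$. Take $R$ to be a sufficiently large polynomial. $\square$

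## B Proof of Lemma 4

We show that an overflow requires either many families of cells or many open components, and then bound the two contributions separately. A *family* consists of the cell of a seed and all its descendants. There are $k$ families. Each is connected, since a child is adjacent to its parent.

**Step 1: one overflow.** Suppose that $X$ overflows in round $\tau$. For each $e\in E_X$, choose a component $K_e$ of $G[Z_\tau]$ adjacent to $e$. Also choose a cell other than $X$ that is adjacent to $e$ before step 4, and let $F_e$ be its family. Let $b_X$ be the number of distinct $K_e$, and $m_X$ the number of distinct $F_e$.

Before step 4, $X$ has no children. So for each chosen family $F$, the union $F^\circ$ of its current cells other than $X$ is connected. If $t$ contacts had the same pair $(F,K)$, they would form a $K_{3,t}$ minor with $X$, $F^\circ$ and $K$.

Merging each $e$ into $K_e$ and applying Fact 1(a), we find at most $d(m_X+b_X)$ distinct pairs. Therefore
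$$|E_X|\le2td\max(m_X,b_X).\tag{1}$$
Since $|E_X|>r$, this maximum exceeds $2d+1$.

**Step 2: overflows with many families.** Consider the families at the end of the exploration. Fix a family $F$, adjacent to $\deg F$ other families. Take its overflowing cells $X$ that have $m_X\ge2d+1$ and whose depth in the family has a fixed parity.

The sets $X\cup E_X$ are disjoint connected subsets of $F$. Each is adjacent to at least $m_X-1\ge2d$ other families. Fact 1(b) gives $\sum(m_X-1)\le2d\deg F$.

The adjacency graph of the families is a minor of $G$, so $\sum_F\deg F\le2dk$. Summing over all families and both parities, and using $m_X\le2(m_X-1)$, we get
$$\sum_{X:\,m_X\ge2d+1}m_X\le16d^2k.\tag{2}$$

**Step 3: the open set rarely splits.** Put $Z_\tau=V$ for $\tau<0$, and define a forest as follows. Its vertices at level $\tau\ge1$ are the components of $G[Z_\tau]$. Its vertices at level $\tau$, for $-\rho\le\tau\le0$, are the components of $G[Z_\tau]$ that meet $Z_1$. The parent of a component is the component containing it at the previous level. Let $L$ be the number of leaves. We claim that
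$$L\le2d(r+1)j/h.\tag{3}$$

Every leaf has level at least $1$. Distinct leaves are disjoint and non-adjacent in $G$, since otherwise one would descend from the other.

A leaf $K$ at level $\tau$ is not a pocket, so it is adjacent to more than $h$ objects of round $\tau$. At the end of that round all these objects lie in cells, and each cell contains at most $r+1$ of them. So $K$ has outside neighbors in more than $h/(r+1)\ge2d$ cells. None of these neighbors lies in a leaf.

Delete from each final cell the nodes that lie in leaves. We check that the rest is connected or empty. Each node $v$ of a cell, except the first, has a neighbor $u$ that joined the cell earlier. Suppose $u$ lies in a leaf $K$ at level $\tau$. Then $u$, and hence $v$, joined after round $\tau$. So $v\in Z_\tau$, and thus $v\in K$. Consequently, every surviving node is joined to the first node of its cell through surviving nodes.

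Applying Fact 1(b) to the leaves and the trimmed cells gives $Lh/(r+1)\le2dj$, which is (3).

**Step 4: overflows with many components.** Let $\beta_\tau$ be the number of components at level $\tau$ that share their ancestor at level $\tau-\rho-1$ with another component at level $\tau$.

A cell $X$ that overflows in round $\tau$ was started in round $\tau-\rho$ or later. So $X\cup E_X$ is a connected subset of $Z_{\tau-\rho-1}$, and all its components $K_e$ have the same ancestor at that level. If $b_X\ge2d$, they are therefore all counted by $\beta_\tau$.

For fixed $\tau$, the sets $X\cup E_X$ are disjoint from each other and from $Z_\tau$. By Fact 1(b), the values $b_X\ge2d$ arising in round $\tau$ sum to at most $2d\beta_\tau$.

Define the *excess* of a non-leaf vertex of the forest as its number of children minus one. The total excess is at most $L$. Suppose a vertex at level $\tau-\rho-1$ has $s\ge2$ descendants at level $\tau$. Then its subtree has excess at least $s-1\ge s/2$ on the levels $\tau-\rho-1,\dots,\tau-1$. Each level is counted for at most $\rho+1$ values of $\tau$, so $\sum_\tau\beta_\tau\le2(\rho+1)L$. With (3), this gives
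$$\sum_{X:\,b_X\ge2d}b_X\le\frac{8d^2(\rho+1)(r+1)}{h}\,j.\tag{4}$$

By (1), (2) and (4), the overflowing cells have at most
$$32td^3k+\frac{16td^3(\rho+1)(r+1)}{h}\,j=32td^3k+\frac j4$$
children in total. $\square$
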